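# Checkpointing algorithms and prediction lead time: sharp bounds for Exponential faults

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much waste a checkpointing policy can save when fault predictions are announced early. We assume Exponential faults, Poisson predictions with exact dates and a common lead time, and a single checkpoint cost $C$. The results are asymptotic as $C/\mu\to0$, where $\mu$ is the mean time between faults, and the bounds cover all policies, periodic or not.

For fixed recall $r<1$ and precision $p$, Aupy, Robert, Vivien and Zaidouni charge $rC/(p\mu)$ for the predictions. We show that the optimal charge is this amount times an explicit function of the lead time, which tends to zero.

For fixed recall and $p=o(\sqrt{C/\mu})$, their algorithm discards every prediction. We show that, when the lead time spans a growing number of checkpointing periods, the best possible saving is asymptotic to $\alpha\,(pr)^{2/3}(2C/\mu)^{1/6}\ln H$. Here $H$ is that number of periods, capped at an explicit value, and $\alpha$ is the Otto–Palmieri–Wagner constant for curves in a Brownian potential. With the minimal lead time, the saving is only $O(p)$.

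## 1 Introduction

Long computations on large platforms survive faults by taking checkpoints. If a checkpoint lasts $C$ and the Mean Time Between Faults (MTBF) is $\mu$, the classical period is about $\sqrt{2\mu C}$, and it wastes a fraction of about $\sqrt{2C/\mu}$ of the time [3, 4].

Aupy, Robert, Vivien and Zaidouni [1] add a predictor with recall $r$ and precision $p$. When all checkpoints cost $C$, their algorithm checkpoints just before a predicted date if that date is at least $C/p$ into the current period. Its waste has leading term $\sqrt{2(1-r)C/\mu}$, and the predictions add about $rC/(p\mu)$. If $C/p$ exceeds the period, the predictor is never used. They also argue that the *lead time*, the delay between an announcement and the predicted date, plays no role once it allows for one checkpoint.

This is correct for policies that only react at the predicted date. But a policy that is warned earlier can also move its other checkpoints. How far can this improve the results of [1]? We answer the question for Exponential faults, Poisson predictions and equal checkpoint costs, as $C/\mu\to0$. In this model, early predictions reveal nothing about the unpredicted faults, so any improvement comes from scheduling alone.

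Let the lead time be $C$ plus $\ell$ checkpointing periods. Our contributions are the following.

- **Fixed precision** (Theorem 1). For fixed $r<1$, $p$ and $\ell$, the optimal price of a prediction is $\kappa(\ell)\,C$ instead of $C$. The function $\kappa$ is explicit, with $\kappa(1)\approx0.057$ and $\kappa(\ell)\sim1/(12\ell)$.
- **Low precision** (Theorem 2, the main result). For fixed $r$ and $p=o(\sqrt{C/\mu})$, the best saving over ignoring the predictor is $O(p)$ when $\ell=0$. A vanishing fraction of a period of extra notice raises it to order $p^{2/3}(C/\mu)^{1/6}$. It then grows like $\ln\ell$, up to an explicit cap.
- **A matching constant.** In the logarithmic range, our policy and our bound on all policies have the same leading constant. Both rest on a reduction to a variational problem studied in [8].

In both regimes, no lead time improves the leading term of the waste.

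Section 2 sets up the model. Section 3 treats fixed precision and Section 4 treats low precision. Earlier work is discussed in Section 5, and open cases in Section 6.

| Symbol | Meaning |
|---|---|
| $r$, $p$ | Recall and precision |
| $\mu$, $\mu_{\rm NP}=\mu/(1-r)$ | Mean time between faults, and between unpredicted faults |
| $\nu=r/(p\mu)$ | Rate of predictions |
| $C$, $C+L$ | Checkpoint duration, and lead time |
| $t_i$, $x_i$ | Checkpoint completion dates, and $x_i=t_i-t_{i-1}$ |
| $T(\mu)$, $w(\mu)$ | Optimal period and waste without a predictor |

*Table 1: Main notations.*

## 2 Framework

### 2.1 Checkpointing strategy

A checkpoint can start at any time and lasts $C$; this is the scenario $C_p=C$ of [1]. Only a fault can interrupt it. A fault destroys the work done since the last completed checkpoint. A checkpoint that completes exactly at the date of a fault is valid.

### 2.2 Fault predictor and fault rates

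Predicted dates form a Poisson process of rate $\nu$. Each of them is an actual fault with probability $p$, independently. Unpredicted faults form an independent Poisson process of rate $(1-r)/\mu$. Faults are therefore Exponential with MTBF $\mu$.

Each prediction is announced $C+L$ before its date. We call $L\in[0,\infty]$ the *lookahead*.

### 2.3 Objective: waste minimization

A *cycle* runs from the end of a recovery, taken as date $0$, to the next fault. Its expected length is $\mu$. A policy has no influence on faults or predictions, so each cycle can be optimized separately.

Within a cycle, a policy is described by its *schedule* $0=t_0<t_1<\cdots$, the dates at which its checkpoints complete as long as no fault strikes. We call $[t_{i-1},t_i)$ a *segment*. For $s$ in this segment we write $f(s)=s-t_{i-1}$ and $\bar s=t_i$.

A checkpoint that completes at $s$ is decided at $s-C$. Accordingly, a schedule is *$L$-admissible* if, for every $s$, its points in $[0,s]$ are determined by the predictions dated at most $s+L$ and by independent random choices.

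Let $N(t)$ count the predictions in $[0,t)$. Given the predictions, the probability of no fault before $t$ and the expected work saved in the cycle are
$$S(t)=e^{-(1-r)t/\mu}(1-p)^{N(t)},\qquad \Pi=\sum_{i\ge1}(x_i-C)\,S(t_i).$$
Note that $\mathbb E S(t)=e^{-t/\mu}$. The waste of a schedule is $1-\mathbb E\Pi/\mu$, and $\mathrm{Waste}(L)$ is its infimum over $L$-admissible schedules. Downtimes and recoveries only multiply $1-\mathrm{Waste}(L)$ by a factor that does not depend on the policy, so we leave them out.

We use two simplifications.

- Schedules are infinite, with $t_i\to\infty$. Switching to periodic checkpoints after a remote date changes $\mathbb E\Pi$ arbitrarily little.
- The constraint $x_i\ge C$ can be imposed or ignored at will. Deleting, in chronological order, the checkpoints that violate it preserves admissibility and does not decrease $\Pi$.

Without a predictor, the optimal period $T=T(\mu)$ solves $T-C=\mu(1-e^{-T/\mu})$, and the optimal waste is $w(\mu)=1-e^{-T/\mu}$ [4, 5]. This is also the case $r=0$ of Proposition 1 below. As $C/\mu\to0$, we have $T\sim\sqrt{2\mu C}$ and $w\sim\sqrt{2C/\mu}$.

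We will take as time unit the optimal period for a suitable fault rate $a$. Then $C=1-(1-e^{-a})/a$, which lies in $[a/3,a/2]$ for $a\le1$. Define
$$\phi(x)=e^{-a}\,\frac{e^{ax}-1}{a},\qquad P(x)=\phi(x)-(x-C).$$
We have $P(1)=P'(1)=0$ and $P''(x)=ae^{a(x-1)}$. Hence $P\ge0$ is a penalty for departing from the period, and
$$\Pi=\sum_i\phi(x_i)S(t_i)-\sum_iP(x_i)S(t_i).\tag{1}$$

## 3 Revisiting the price of a prediction

In this section $r<1$, the time unit is $T(\mu_{\rm NP})$, and $a=1/\mu_{\rm NP}$. Sums over $y$ range over predicted dates.

**Proposition 1.** *The waste of any schedule is $w(\mu_{\rm NP})+\mathbb E\Lambda/\mu$, where*
$$\Lambda=\sum_iS(t_i)P(x_i)+p\sum_yS(y)\,\phi(f(y))\ \ge\ 0 .$$

*Proof.* Since $\phi'-a\phi=e^{-a}$, the product rule on a segment gives
$$\phi(x_i)S(t_i)=e^{-a}\int_{t_{i-1}}^{t_i}S(s)\,ds-p\sum_{y\in[t_{i-1},t_i)}S(y)\phi(f(y)).$$
Sum over $i$, and use (1) and $\mathbb E\int_0^\infty S=\mu$. ∎

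Suppose that a prediction comes into view $\ell$ periods ahead, when the current segment has already lasted $z$. The cheapest way to place a checkpoint at the predicted date is described by
$$\psi(z)=\min\Big\{\sum_{i=1}^k(x_i-1)^2:\ k\ge1,\ x_i\ge0,\ x_1\ge z,\ \sum_{i=1}^kx_i=z+\ell\Big\}.$$
For a given $k$, the minimum has $x_1=\max(z,(z+\ell)/k)$ and all other $x_i$ equal. Let $\kappa(\ell)=\int_0^1\psi(z)\,dz$.

**Theorem 1.** *In the model of Section 2, fix $r\in(0,1)$, $p\in(0,1]$ and $\ell\in[0,\infty)$, and let $L=\ell\,T(\mu_{\rm NP})$. As $C/\mu\to0$,*
$$\mathrm{Waste}(L)=w(\mu_{\rm NP})+\big(\kappa(\ell)+o(1)\big)\frac{rC}{p\mu}.$$

*Proof.* In our unit, $a$, $\nu$ and $C$ tend to $0$. We have $P(x)\ge e^{-a}C(x-1)^2$ for all $x\ge0$, and $P(x)=(1+o(1))C(x-1)^2$ uniformly on bounded sets. Also $\mathbb E\sum_yS(y)=\nu\mu=r/p$. Below, $c$ denotes constants that depend only on $r,p,\ell$.

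*The policy.* Checkpoint at every predicted date. Let $y'$ be $0$ or a predicted date, let $y$ be the next predicted date, and let $Q=y-y'$. If $Q\le\ell$, use a single segment from $y'$ to $y$. Otherwise use unit segments until date $y-\ell$, and then follow a minimizer of $\psi(z)$, where $z$ is the fractional part of $Q-\ell$. This schedule is admissible.

The contribution of $[y',y)$ to $\Lambda$ is $O(C)S(y)$ in the first case, and at most $(1+o(1))\,C\,S(y)\psi(z)$ in the second. Weighting by $S(y)=S(y'+)e^{-aQ}$ gives $Q$ the Exponential law of rate $\nu+a\to0$. Under this law, the first case has vanishing probability and the density of $z$ tends uniformly to $1$. Hence $\mathbb E\Lambda\le(\kappa(\ell)+o(1))\,Cr/p$.

*The lower bound.* Consider an admissible schedule. We may assume $\mathbb E\Lambda=O(C)$. Fix $\eta\in(0,1)$ and let $g=\psi\,\mathbf 1_{(\eta,1]}$. Let $z(s)$ be the distance from $s$ to the last point of the schedule strictly before $s$.

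Call a prediction $y$ *isolated* if $y>\ell$ and no prediction lies in $[y-\ell-1,y)$. The expected sum of $S(y)$ over the other predictions is at most $\nu\ell+\nu^2\mu(\ell+1)=o(1)$. Take an isolated $y$ with $z=z(y-\ell)\in(\eta,1]$. There are two cases.

- If $f(y)>\eta$, the term of $y$ in $\Lambda$ is at least $pe^{-a}\eta S(y)$. This exceeds $CS(y)\psi(z)$ once $C$ is small.
- Otherwise, at least one segment ends in $[y-\ell,y]$. The first such segment has length at least $z$, and their total length lies in $[z+\ell-\eta,z+\ell]$. Lengthening the last one by at most $\eta$ gives a candidate for $\psi(z)$. So they contribute at least $e^{-a}CS(y)(\psi(z)-c\eta)$ to $\Lambda$.

The windows $[y-\ell,y]$ of isolated predictions are disjoint. Therefore
$$\mathbb E\Lambda\ge e^{-a}C\Big(\mathbb E\sum_{y>\ell}S(y)\,g(z(y-\ell))-c\eta-o(1)\Big).\tag{2}$$

The processes $S(y)$ and $z(y-\ell)$ are left-continuous in $y$. By admissibility they are also adapted, hence predictable. The compensation formula for Poisson processes shows that the expectation on the right of (2) equals
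$$\nu\,\mathbb E\int_0^\infty S(s+\ell)g(z(s))\,ds\ \ge\ \nu\,\mathbb E\sum_iS(t_i)\int_0^{x_i}g(z)\,dz-c\nu .$$
For the inequality we used that $S$ is nonincreasing and that $\int_0^\infty(S(s)-S(s+\ell))\,ds\le\ell$.

For $x\ge0$ we have $\int_0^xg\ge x\int_0^1g-c|x-1|$ and $|x-1|\le\eta x+2(x-1)^2/\eta$. Thus
$$\int_0^xg\ \ge\ (\kappa(\ell)-c\eta)\,x-c(x-1)^2/\eta .$$
Since $\mathbb E\Lambda=O(C)$, we have $\mathbb E\sum_iS(t_i)(x_i-1)^2=O(1)$. Moreover, $\mathbb E\sum_iS(t_i)x_i$ lies between $\mathbb E\Pi=(1-o(1))\mu$ and $\mu$. So (2) gives $\mathbb E\Lambda\ge(\kappa(\ell)-c\eta-o(1))\,Cr/p$. Let $\eta\to0$. ∎

The function $\kappa$ is easy to evaluate.

- For $\ell\le1/2$, a second segment alone costs at least $(1-\ell)^2$, so $k=1$ is optimal. This gives $\kappa(\ell)=1/3-\ell+\ell^2$. The value $\kappa(0)=1/3$ comes from restarting the period after a proactive checkpoint.
- For $\ell=1$ we have $\psi(z)=\min(z^2,(1-z)^2/2)$, so $\kappa(1)=1-2\sqrt2/3\approx0.057$.
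- For large $\ell$ we have $\psi(z)=\min_k(z+\ell-k)^2/k$, except on an interval of length $O(1/\ell)$ where $\psi=O(1/\ell)$. Hence $\kappa(\ell)=1/(12\ell)+O(\ell^{-2})$.

## 4 Taking imprecise predictions into account

We now turn to predictors that raise many alarms per period. Let $T=T(\mu)$ and
$$\lambda=\frac T\mu,\qquad \delta=\Big(\frac{pr}{\lambda}\Big)^{1/3},\qquad \ell=\frac LT,\qquad H=\min\Big(\ell,\ \frac1\lambda,\ \frac1\delta\Big).$$
The *gain* of a schedule is $w(\mu)$ minus its waste. The best gain is $G(L)=w(\mu)-\mathrm{Waste}(L)$. The absolute constant $\alpha>0$ is defined in Section 4.2.

**Theorem 2.** *In the model of Section 2, fix $r\in(0,1]$. Let $C/\mu\to0$ and $p=o(\sqrt{C/\mu})$, so that $\lambda\to0$ and $\delta\to0$.*

1. *Without lookahead, $G(0)\le p/(1-p)=O(\lambda\delta^3)$.*
2. *If $\ell\ge\delta$ and $\ell$ stays bounded, then $G(L)=\Theta(\lambda\delta^2)$.*
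3. *If $\ell\to\infty$, the value $\ell=\infty$ being allowed, then*
$$G(L)\ \sim\ \alpha\,\lambda\delta^2\ln H\ \sim\ \alpha\,(pr)^{2/3}\Big(\frac{2C}{\mu}\Big)^{1/6}\ln H .$$

Here is the intuition, which the proof does not use. No single prediction deserves a checkpoint, but the density of predictions fluctuates. Gradually displacing $k$ consecutive checkpoints by up to $u$ periods costs about $u^2/k$, in units of $C$. If the direction is well chosen, it saves about $\sqrt{ku\delta^3}$. The balance $u\approx k\delta$ earns about $\delta^2$ per checkpoint, whatever $k$ is. So every dyadic scale contributes equally, until $k$ reaches the lookahead, or the length of a cycle, or the point where $u$ is a full period.

In the rest of this section the time unit is $T$, and $a=\lambda$ in the definitions of $\phi$ and $P$. The gain is then $\lambda\,\mathbb E\Pi-e^{-\lambda}$. We fix $\eta\in(0,1/8]$. Constants $c$ depend only on $r$ and $\eta$, and constants $c_0$ are absolute. All statements are for $\lambda$ and $\delta$ small enough.

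### 4.1 Linearizing the gain

Define the normalized shortage of predictions, and the normalized survival probability, by
$$Y(t)=\frac p\lambda\big(\nu t-N(t)\big),\qquad M(t)=e^{\lambda t}S(t).$$
The right-continuous versions of both processes are martingales, and $\operatorname{Var}Y(t)=\delta^3t$. Equation (1) becomes
$$\Pi=e^{-\lambda}\int_0^\infty e^{-\lambda s}M(\bar s)\,ds-\sum_ie^{-\lambda t_i}M(t_i)P(x_i).\tag{3}$$

**Lemma 1.** *Every $\ell$-admissible schedule can be replaced by an $(\ell+2)$-admissible schedule with all $x_i\in[C,4]$, at a loss of at most $c_0\lambda\delta^3$ in gain.*

*Proof.* First impose $x_i\ge C$. Then, in chronological order, split each segment $[s,t)$ longer than $4$ at $u=s+2$. The new points up to any date are determined by the old points up to two units later.

A split changes $\Pi$ by $(2-C)S(u)-2S(t)$. Let $k=\lceil u\rceil$, so that $[k,k+1)\subset[u,t)$. If $Y(k+1)-Y(k)\le1/2$, then $S(t)\le e^{-\lambda/2}S(u)$. The change is then nonnegative, because $C\le\lambda/2$.

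Otherwise the loss is at most $CS(k-1)$. This event has probability at most $4\delta^3$ by Chebyshev's inequality, and it is independent of $S(k-1)$. Each $k$ occurs at most once. So $\mathbb E\Pi$ drops by at most $4\delta^3C\sum_{k\ge1}e^{-\lambda(k-1)}\le c_0\delta^3$. ∎

For an interval $I=[b,b+n)$, define the *profit* and the *energy* of a schedule by
$$X_I=\int_I\phi(f(s))\,dY(s),\qquad \mathcal E_I=\frac12\sum_{i:\ [t_{i-1},t_i)\cap I\ne\emptyset}(x_i-1)^2 .$$
Let $\zeta$ be an Exponential variable of rate $\lambda$, independent of everything else. Write $X=X_{[0,\zeta)}$ and $\mathcal E=\mathcal E_{[0,\zeta)}$.

**Lemma 2.** *If all $x_i\in[C,4]$, the gain lies between*
$$\lambda^2\,\mathbb E[X-(1+\eta)\mathcal E]-c\lambda\delta^3\qquad\text{and}\qquad\lambda^2\,\mathbb E[X-(1-\eta)\mathcal E]+c\lambda\delta^3 .$$

*Proof.* Write $M=1+\lambda Y+\varrho$ and $\sigma=p^2\nu=\lambda^2\delta^3$. The Poisson generating function gives
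$$\mathbb E(M(t)-1)^2=e^{\sigma t}-1,\qquad \mathbb E\varrho(t)^2=e^{\sigma t}-1-\sigma t\le(e^{\sigma t}-1)^2 .$$
By Doob's inequality,
$$\int_0^\infty e^{-\lambda s}\,\mathbb E\sup_{t\le s+4}\big(|\varrho(t)|+(M(t)-1)^2\big)\,ds\ \le\ c_0\,\sigma/\lambda^2=c_0\delta^3.\tag{4}$$

Exchanging the integrals gives
$$e^{-\lambda}\int_0^\infty e^{-\lambda s}\big(Y(\bar s)-Y(s)\big)\,ds=\int_0^\infty e^{-\lambda s}\phi(f(s))\,dY(s).$$
The right side has expectation $\mathbb EX$, and $\mathbb EY(s)=0$. With (4), the first term of (3) therefore has expectation $e^{-\lambda}/\lambda+\lambda\,\mathbb EX+O(\delta^3)$.

For the second term, we have $e^{-\lambda x}P(x)=\int_1^x\lambda(z-1)e^{-\lambda z}dz$. Hence
$$\mathbb E\sum_ie^{-\lambda t_i}P(x_i)=(1+O(\lambda))\,\lambda\,\mathbb E\mathcal E .$$
To restore the factor $M(t_i)$, use $|M-1|\le\eta/2+(M-1)^2/(2\eta)$. Since $P(x)\le c_0x$ on $[C,4]$, the quadratic part contributes at most $c\delta^3$ by (4). ∎

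### 4.2 Curves in a Brownian potential

Let $B_i$, $i\in\mathbb Z$, be independent two-sided standard Brownian motions. For $h=(h_0,\dots,h_n)$, let
$$U(h)=\sum_{i=0}^nB_i(h_i),\qquad \mathcal D(h)=\frac12\sum_{i=1}^n(h_i-h_{i-1})^2 .$$
Let $Z_n$ be the maximum of $U-\mathcal D$ subject to $h_0=h_n=0$, and let $A_n=\mathbb EZ_n$. Let $F_n$ be the expected maximum subject to $h_0=0$ only.

We use three known results.

**Otto–Palmieri–Wagner** [8, Theorem 2]. There is a constant $\alpha>0$ such that $Z_n/(n\ln n)\to\alpha$ in $L^1$ as $n\to\infty$ along powers of two. They prove convergence in a stronger norm.

**Komlós–Major–Tusnády** [9]. For every $z>0$, a unit-rate Poisson process $\mathcal N$ and a standard Brownian motion $B$ can be coupled so that $\mathbb E\sup_{s\le z}|\mathcal N(s)-s-B(s)|\le c_0\ln(2+z)$.

We have $p/\lambda=\delta^3/r$ and $\nu=r^2/\delta^3$. After rescaling, we obtain for every $n>0$ a coupling with
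$$\mathbb E\sup_{s\le n}|Y(s)-\delta^{3/2}B(s)|\le c\,\delta^3\ln(2+n/\delta^3)\le c\,\delta^2(1+n\delta).\tag{5}$$

**Sudakov–Fernique** [10, Theorem 2.2.3]. Let $\xi,\xi'$ be separable Gaussian processes with the same mean function. If $\operatorname{Var}(\xi_s-\xi_t)\le\operatorname{Var}(\xi'_s-\xi'_t)$ for all $s,t$, then $\mathbb E\sup\xi\le\mathbb E\sup\xi'$.

The following facts are proved in the Appendix.

**Lemma 3.** *(a) Replacing $\mathcal D$ by $\beta\mathcal D$ multiplies $A_n$ and $F_n$ by $\beta^{-1/3}$. (b) The expectation of $\mathcal D$ at a maximizer is at most $A_n$ in the first problem, and at most $F_n$ in the second. (c) $F_n\le(\alpha+o(1))\,n\ln n$ as $n\to\infty$.*

In our problem all checkpoints see the same process $Y$, whereas the $B_i$ are independent. The next lemma lets us compare the two settings without losing a constant factor. For $\tau=(\tau_0<\dots<\tau_q)$, let $\theta_\tau$ be the sawtooth function that rises linearly from $0$ to $1$ on each $[\tau_{i-1},\tau_i)$ and vanishes elsewhere.

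**Lemma 4.** *For any two such sequences of the same length,*
$$\int(\theta_\tau-\theta_{\tau'})^2\le\sum_{i=0}^q|\tau_i-\tau_i'| .$$

*Proof.* Let $g=\theta_\tau-\theta_{\tau'}$, so that $|g|\le1$. Let $J_i$ be the interval between $\tau_i$ and $\tau'_i$, and let $K_i=[\tau_{i-1},\tau_i)\cap[\tau'_{i-1},\tau'_i)$. The function $g$ vanishes outside these intervals. Put $e_i=\int_{J_i}(1-g^2)\ge0$. It suffices to prove that $\int_{K_i}g^2\le(e_{i-1}+e_i)/2$.

Suppose $K_i$ is nonempty. On $K_i$ the function $g$ is affine. If $u$ and $v$ are the limits of $|g|$ at the left and right ends, convexity gives $\int_{K_i}g^2\le|K_i|(u^2+v^2)/2$.

Say $\tau_{i-1}\le\tau'_{i-1}$, and let $d=|J_{i-1}|$ and $x=\tau_i-\tau_{i-1}$. Then $u=d/x$ and $|K_i|\le x-d$, so $|K_i|u^2\le d\,u(1-u)$. On $J_{i-1}$, the function $\theta_\tau$ rises linearly from $0$ to $u$, and $g^2\le\theta_\tau^2+(1-\theta_\tau)^2$. Hence
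$$e_{i-1}\ge\int_{J_{i-1}}2\theta_\tau(1-\theta_\tau)=d\,(u-2u^2/3)\ge|K_i|u^2 .$$
The same argument at the right end, with $1-\theta$ in place of $\theta$, gives $e_i\ge|K_i|v^2$. ∎

### 4.3 A bound for all policies on one interval

**Proposition 2.** *Consider a random schedule with all $x_i\le4$ and a fixed interval $I=[b,b+n)$. Define $I'$ and $m$ in one of two ways.*

*(a) Suppose that $b'\in[0,b]$ is fixed and that the last point of the schedule in $[0,b']$ is independent of the predictions in $I$. Set $I'=[b',b+n)$ and $m=|I'|+6$.*

*(b) Without any further assumption, set $b'=b$, $I'=I$ and $m=n+1/\delta+6$.*

*Then, for either sign,*
$$\mathbb E\big[\pm X_I-(1-3\eta)\mathcal E_{I'}\big]\le\delta^2m\,\big((\alpha+c_0\eta)\ln m+c(1+m\delta)\big).$$

*Proof.* Let $\tau_0\in(b'-4,b']$ be the last point of the schedule in $[0,b']$, and let $q=\lceil|I'|\rceil+4$. Let $\tau_1,\dots,\tau_q$ be the right ends of the first $q$ segments that meet $I'$. If there are fewer than $q$, continue with unit steps. Put
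$$V=\sum_{i=1}^q|\tau_i-\tau_{i-1}-1|\le\sqrt{2q\,\mathcal E_{I'}} .$$

*Step 1: passing to the sawtooth.* Let $\omega$ be the oscillation of $Y$ on $I$. Doob's inequality gives $\mathbb E\omega^2\le16n\delta^3$. If a function $g$ is monotone and of constant sign on a subinterval of $I$, its level sets there are intervals, so its integral over that subinterval satisfies
$$\Big|\int g\,dY\Big|\le\omega\sup|g|.\tag{6}$$

On a segment of length $x$, the function $\phi(f)-\phi(f/x)$ varies monotonically from $0$ to $\phi(x)-\phi(1)=O(|x-1|)$. By (6), replacing $f$ by $\theta_\tau$ before $\tau_q$ changes $X_I$ by at most $c_0\omega V$.

Next, $b+n-\tau_q\le q-(\tau_q-\tau_0)\le V$. Applying (6) to $\phi(f)$ on each later segment shows that the part of $X_I$ beyond $\tau_q$ is also at most $c_0\omega V$ in absolute value. Thus
$$\Big|X_I-\int_I\phi(\theta_\tau)\,dY\Big|\le c_0\,\omega V\le\eta\,\mathcal E_{I'}+c\,q\,\omega^2 .$$

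*Step 2: passing to Brownian motion.* Couple the increments of $Y$ on $I$ with $\delta^{3/2}B$ as in (5). In case (a), do so independently of $\tau_0$, and condition on $\tau_0$. Inequality (6) also holds with $Y-\delta^{3/2}B$ as the integrator and its oscillation in place of $\omega$. Applying it on each of the $q$ teeth shows that this replacement costs at most $cq\delta^2(1+n\delta)$ in expectation.

With $\beta=1-4\eta$, the quantity to be bounded is therefore at most
$$\mathbb E\sup_\tau\Big[\pm\delta^{3/2}\!\int_I\phi(\theta_\tau)\,dB-\frac\beta2\sum_{i=1}^q(\tau_i-\tau_{i-1}-1)^2\Big]+c\,\delta^2m(1+m\delta).\tag{7}$$
The supremum is over all increasing sequences, with $\tau_0$ fixed in case (a), and with $\tau_0\in[b-4,b]$ in case (b).

*Step 3: passing to independent potentials.* Let $s_0=\tau_0$ in case (a) and $s_0=b$ in case (b). Put $h_i=(\tau_i-s_0-i)/\delta$.

The bracket in (7) is a Gaussian process in $\tau$, with continuous paths and mean $-\beta\delta^2\mathcal D(h)$. The function $\phi$ is $1$-Lipschitz on $[0,1]$. By Lemma 4, the increments of this process have variance at most
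$$\delta^3\sum_i|\tau_i-\tau_i'|=\operatorname{Var}\big(\delta^2U(h)-\delta^2U(h')\big).$$
By Sudakov–Fernique, the expected supremum in (7) is at most $\delta^2\,\mathbb E\sup_h[U(h)-\beta\mathcal D(h)]$.

In case (a) we have $h_0=0$, so this is at most $\delta^2\beta^{-1/3}F_q$.

In case (b) we have $|h_0|\le4/\delta$. Take a maximizer under this constraint, and prepend $k=\lceil1/\delta\rceil$ equal steps leading from $0$ to $h_0$. The potentials at the new sites are independent of the maximizer, so they contribute $0$ on average. The extra energy is at most $8/(\delta^2k)\le8k$. The bound becomes $\delta^2(\beta^{-1/3}F_{q+k}+8k)$.

In both cases the index of $F$ is at most $m$, and Lemma 3(c) concludes the proof. ∎

### 4.4 Two policies

Both policies work in blocks of $n$ periods, where $2\le n\le\min(1/\lambda,1/\delta)$. In the first block they use $t_i=i+u_i$, with $u_0=u_n=0$ and $|u_i|\le1/4$. The displacements depend only on the predictions in the block and on fresh random choices. The same rule is repeated in every block.

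Let $V=\sum_{i\le n}|x_i-1|$. Integration by parts gives
$$X_{[0,n)}=\sum_{i=1}^n\phi(x_i)Y(t_i)-\int_0^n\phi'(f(s))\,Y(s)\,ds .$$
Let $X^0$ and $f^0$ refer to the periodic schedule $t_i=i$, for which $\mathbb EX^0=0$. We have $\phi(x_i)=1-C+O(|x_i-1|)$. Since $\phi''=O(\lambda)$, we also have
$$\int_0^n|\phi'(f)-\phi'(f^0)|\le c_0\lambda\sum_i|u_i|\le c_0\lambda nV\le c_0V .$$
Hence $X_{[0,n)}-X^0=(1-C)\sum_i(Y(t_i)-Y(i))+O(V\sup_{[0,n]}|Y|)$. By the Cauchy–Schwarz and Doob inequalities,
$$\mathbb EX_{[0,n)}=(1-C)\,\mathbb E\sum_{i=1}^{n-1}\big(Y(t_i)-Y(i)\big)+O\Big(n\sqrt{\delta^3\,\mathbb E\mathcal E_{[0,n)}}\Big).\tag{8}$$

Let $\gamma=\mathbb E[X_{[0,n)}-(1+\eta)\mathcal E_{[0,n)}]$. Both policies will satisfy $\gamma\ge0$ and $\mathbb E\mathcal E_{[0,n)}\le c\delta^2n\ln n$.

On average, $[0,\zeta)$ contains at least $1/(\lambda n)-1$ complete blocks. The incomplete block contributes at least $-c\delta^2n\ln n$, by Proposition 2(a) with $b'=b$ and the minus sign. Lemma 2 then gives
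$$\text{gain}\ \ge\ (1-\lambda n)\frac{\lambda\gamma}{n}-c\lambda\delta^2(\lambda n\ln n+\delta).\tag{9}$$

**Simple policy.** Take $n=2$. Postpone the middle checkpoint by $\delta/4$ if the window $[1,1+\delta/4)$ contains fewer predictions than average. This policy is admissible when $\ell\ge\delta$.

The increment of $Y$ on that window has standard deviation $\delta^2/2$. It is asymptotically normal, because $\nu\delta\to\infty$. So its positive part has expectation $(1+o(1))\delta^2/\sqrt{8\pi}$. The energy is at most $\delta^2/16$. By (8), we have $\gamma\ge\delta^2/8$ eventually, and (9) gives
$$G(L)\ge(1/16-o(1))\,\lambda\delta^2.\tag{10}$$

**Refined policy.** Suppose that $H\to\infty$. Let $n$ be the power of two in $(H^{1-\eta}/2,H^{1-\eta}]$. Given the predictions in the block, the policy proceeds as follows.

1. Sample $B$ from its conditional law under the coupling (5).
2. For $0<i<n$ and $|y|\le1/(4\delta)$, set $B_i(y)=\delta^{-1/2}(B(i+\delta y)-B(i))$. These processes use disjoint increments of $B$. Extend them to independent two-sided Brownian motions.
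3. Let $h^*$ attain $Z_n$. Set $h=h^*$ if $\max_i|h_i^*|\le1/(4\delta)$, and $h=0$ otherwise.
4. Use the displacements $u_i=\delta h_i$.

The policy is admissible because $n\le\ell$. By Lemma 3(b), $\mathbb E\mathcal E_{[0,n)}=\delta^2\,\mathbb E\mathcal D(h)\le\delta^2A_n$.

We have $\max_i|h^*_i|^2\le2n\mathcal D(h^*)$. By Markov's inequality, $h\ne h^*$ has probability at most $32\delta^2nA_n$. This tends to $0$ because $n\le\delta^{-(1-\eta)}$. The $L^1$ convergence of $Z_n/(n\ln n)$ then gives
$$\mathbb E[U(h)-\mathcal D(h)]=(\alpha+o(1))\,n\ln n .$$

By (5), the expected sum in (8) is $\delta^2\,\mathbb EU(h)+O(n\delta^2)$. The error term of (8) is $o(\delta^2n\ln n)$. Hence $\gamma\ge(1-\eta-o(1))\,\alpha\delta^2n\ln n$. Since $\lambda n\to0$ and $\ln n\sim(1-\eta)\ln H$, inequality (9) gives
$$G(L)\ge\big((1-\eta)^2-o(1)\big)\,\alpha\lambda\delta^2\ln H.\tag{11}$$

### 4.5 Waste minimization

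*Proof of Theorem 2.*

**Part 1.** Without lookahead, $\bar s$ is a stopping time for each $s$. Optional stopping for nonnegative martingales gives $\mathbb EM(\bar s+)\le1$. Moreover, $M(\bar s)\le M(\bar s+)/(1-p)$. By (3), $\lambda\,\mathbb E\Pi\le e^{-\lambda}/(1-p)$, so $G(0)\le p/(1-p)$.

**Part 3.** The lower bound on $G$ follows from (11) by letting $\eta\to0$.

For the upper bound, Lemma 1 lets us consider an $(\ell+2)$-admissible schedule with all $x_i\in[C,4]$. By Lemma 2, it suffices to prove, uniformly over such schedules, that
$$\mathbb E[X-(1-\eta)\mathcal E]\le(\alpha+c_0\eta+o(1))\,\frac{\delta^2\ln H}{\lambda}.\tag{12}$$

Suppose first that $H=1/\lambda$. Condition on $\zeta$ and apply Proposition 2(a) to $[0,\zeta)$, with $m=\zeta+6$. We have $\mathbb E[m\ln m]\sim\lambda^{-1}\ln H$. Since $\delta\le\lambda$, we also have $\mathbb E[m(1+m\delta)]=O(1/\lambda)$. This proves (12).

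Otherwise, cut $[0,\zeta)$ along a grid of spacing $H/\eta$ with an independent uniform offset. Condition on $\zeta$ and on the offset. Apply Proposition 2 to each piece $I=[b,b+n)$ as follows.

- For the first piece, use case (a) with $b'=0$.
- For the other pieces, if $H=\ell$, use case (a) with $b'=\max(0,b-\ell-3)$. Admissibility provides the required independence.
- For the other pieces, if $H\neq\ell$, then $H=1/\delta$, and we use case (b).

The expected number of cuts is $\eta/(H\lambda)$. Each cut adds at most $H+9$ to the sum of the values of $m$. So this sum has expectation at most $(1+2\eta)/\lambda$ eventually. Each $m$ is at most $3H/\eta$, and therefore $m\delta\le3/\eta$.

It remains to check that the energy is not counted too often. Consider a segment that starts at $s<\zeta$. It meets the interval $I'$ of the piece containing $s$. It meets the interval $I'$ of another piece only if that piece starts in $(s,s+H+7)$. Averaged over the offset, the segment is thus counted at most $1+2\eta$ times.

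Since $(1-3\eta)(1+2\eta)\le1-\eta$, summing over the pieces gives
$$\mathbb E[X-(1-\eta)\mathcal E]\le(1+2\eta)\frac{\delta^2}{\lambda}\Big((\alpha+c_0\eta)\ln\frac{3H}{\eta}+c\Big).$$
This proves (12).

**Part 2.** The lower bound is (10). Suppose that $g=G(L)/(\lambda\delta^2)\to\infty$ along a sequence with $\ell$ bounded. Increasing the lookahead to $g$ periods cannot decrease $G$. Part 3 then gives $g\le(\alpha+o(1))\ln g$, a contradiction. ∎

Theorem 2 has three consequences in its regime.

- A lookahead of $\delta$ periods multiplies the best gain by $\Omega(1/\delta)$, compared with no lookahead.
- A bounded number of periods of lookahead yields a vanishing share of $G(\infty)$, while $\min(1/\lambda,1/\delta)$ periods yield asymptotically all of it.
- Since $\delta^2\ln H\to0$, we have $G(\infty)=o(w(\mu))$. The decision of [1] to ignore such a predictor is thus optimal to first order, for every lead time.

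## 5 Related work

The classical period is due to Young [3] and Daly [4], and exact optimal schedules for Exponential faults are given in [5]. Gainaru et al. [6] replace the MTBF by the mean time between unpredicted faults. The predictor model and the threshold $C/p$ come from [1]. A companion paper [2] treats prediction windows, and also reduces all lead times to one checkpoint duration.

Much longer lead times do occur: the survey table in [1] lists a predictor of Yu et al. [7] with two hours of notice. Chakravertty and Rayyan [11] vary the lead time experimentally for a policy that checkpoints and migrates upon each warning, and find no benefit from long notice. We know of no earlier analysis of the optimal waste as a function of the lead time.

Placing checkpoints against known risks resembles dynamic lot sizing [12]. For that problem, Lee and Denardo [13] bound the error caused by a finite planning horizon, and Axsäter [14] studies sequential rules under random demand, including one period of lookahead. Christou et al. [15] study lookahead in online batching. We are not aware of a counterpart of Theorem 2 in that literature.

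The mechanism by which all scales contribute equally goes back to Leighton and Shor [16], and was used by Ding and Wirth [17] for the random field Ising model. The $n\ln n$ asymptotics of $Z_n$ and the constant $\alpha$ are due to Otto, Palmieri and Wagner [8], with a quantitative refinement in [18]. We use their theorem as a black box. What we add is the two-sided reduction from checkpointing, including the comparison in Lemma 4 and the treatment of limited lookahead.

## 6 Conclusion

For Exponential faults, Poisson predictions and equal checkpoint costs, we have determined the asymptotic value of lead time in two regimes. With fixed precision, it reduces the price of a prediction to $\kappa(\ell)C$ and no further. With low precision, it produces a saving that grows logarithmically with the lookahead, up to an explicit cap. In neither regime can it change the leading term of the waste found in [1].

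Several cases remain open. We have not determined the gain for $0<\ell\ll\delta$, nor for precisions between the two regimes. The constant $\alpha$ is defined by a limit, and we know no closed form for it. Our results are asymptotic, and we have not measured their accuracy on finite platforms. Unequal checkpoint costs and random lead times are natural next steps.

## References

[1] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni, Checkpointing algorithms and fault prediction, arXiv:1302.3752 (2013).

[2] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni, Checkpointing strategies with prediction windows, arXiv:1302.4558 (2013).

[3] J. W. Young, A first order approximation to the optimum checkpoint interval, Comm. ACM 17 (1974).

[4] J. T. Daly, A higher order estimate of the optimum checkpoint interval for restart dumps, Future Generation Computer Systems 22 (2006).

[5] M. Bougeret, H. Casanova, M. Rabie, Y. Robert, F. Vivien, Checkpointing strategies for parallel jobs, SC'11.

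[6] A. Gainaru, F. Cappello, W. Kramer, M. Snir, Fault prediction under the microscope: a closer look into HPC systems, SC'12.

[7] L. Yu, Z. Zheng, Z. Lan, S. Coghlan, Practical online failure prediction for Blue Gene/P: period-based vs event-driven, DSN Workshops (2011).

[8] F. Otto, M. Palmieri, C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471 (2025).

[9] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, Z. Wahrsch. Verw. Gebiete 32 (1975). For continuous time, see S. Ethier, T. Kurtz, *Markov Processes*, Wiley (1986), Section 7.5.

[10] R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer (2007).

[11] A. Chakravertty, MD Rayyan, Argus: a real-EKS study of when predicting Spot interruptions beats simple checkpointing, arXiv:2609.39067 (2026).

[12] H. M. Wagner, T. M. Whitin, Dynamic version of the economic lot size model, Management Science 5 (1958).

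[13] C.-Y. Lee, E. V. Denardo, Rolling planning horizons: error bounds for the dynamic lot size model, Math. Oper. Res. 11 (1986).

[14] S. Axsäter, A sequential lot sizing heuristic with optimal average performance, Management Science 34 (1988).

[15] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, S. Shakkottai, Online batching with lookahead: adversarial limits and stochastic gains, arXiv:2610.16013 (2026).

[16] T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989).

[17] J. Ding, M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, Duke Math. J. 172 (2023).

[18] F. Otto, M. Palmieri, Quantitative homogenization of the maximal action of curves in a Brownian potential, arXiv:2604.27519 (2026).

## Appendix: proof of Lemma 3

The variable $\sup_y(B_i(y)-|y|)$ is integrable, and $\mathcal D$ is a positive definite quadratic form on $\{h_0=0\}$. Hence both maxima are attained and have finite expectation.

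(a) Substitute $h=\beta^{-2/3}h'$ and use Brownian scaling.

(b) Let $h^*$ be a maximizer for $F_n$. Evaluate $U-\mathcal D/2$ at $h^*$ and use (a). This gives $2^{1/3}F_n\ge F_n+\mathbb E\mathcal D(h^*)/2$, so $\mathbb E\mathcal D(h^*)\le F_n$. The argument for $A_n$ is identical.

(c) Break ties symmetrically, so that the endpoint $h_n^*$ has a symmetric law. By (b),
$$\mathbb E(h_n^*)^2\le2n\,\mathbb E\mathcal D(h^*)\le2nF_n .$$
Let $n'$ be the power of two in $[n\ln n,2n\ln n)$. Put $K=\lfloor n'/n\rfloor$ and $k=\lceil\sqrt K\rceil$.

We build a curve on $\{0,\dots,n'\}$, starting with $K-k$ consecutive pieces of $n$ steps each. If a piece starts at height $z$, its displacement from $z$ is the free-end maximizer for the potentials $B_i(z+\cdot)-B_i(z)$ at its own sites. Since $z$ depends only on earlier sites, these potentials are independent Brownian motions, and $\mathbb EB_i(z)=0$. Each piece therefore contributes $F_n$ on average.

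The net displacements of the pieces are independent and centered. So the height reached has second moment at most $2KnF_n$. Return linearly to $0$ over the remaining steps, of which there are at least $kn$. The potentials there contribute $0$ on average, and the expected energy is at most $2KnF_n/(2kn)\le kF_n$.

Thus $A_{n'}\ge(K-2k)F_n$. Since $A_{n'}\sim\alpha\,n'\ln n'$, $\ln n'\sim\ln n$ and $K-2k\sim n'/n$, we obtain $F_n\le(\alpha+o(1))\,n\ln n$. ∎
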